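# Proximal Particle Langevin Algorithms with Parameter-Dependent Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the support of the latent variables depends on the parameter, the gradient of the log marginal likelihood contains a boundary term that Fisher's identity omits. We prove that the joint proximal step of the proximal interacting particle gradient Langevin algorithm (PIPGLA) recovers this term. We consider potentials that are the sum of a smooth convex function, a Lipschitz convex function and the indicator of an arbitrary convex body. At an interior parameter value with finite observed information, the stationary parameter drift at step size $\gamma$ equals the true gradient up to $\tilde O(\gamma^{1/2})$. The constants are polynomial in the dimension, and the boundary needs no regularity. If the smooth part is strongly convex and the maximum likelihood estimate is such a point, PIPGLA with $N$ particles has long-run error $\tilde O(N^{-1/2}+\gamma^{1/2})$. Keeping strong convexity, we also prove the bound $O(N^{-1/2}+\gamma^{1/4})$ for any closed convex non-smooth part whose domain has interior. Both exponents of $\gamma$ are optimal under their respective assumptions. As a special case, the projected Langevin algorithm for a smooth convex potential has total variation bias $\tilde O(\gamma^{1/2})$ on every convex body.

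## 1 Introduction

A latent variable model is a joint density $p_\theta(x,y)\propto e^{-U(\theta,x)}$, with parameter $\theta\in\mathbb R^{d_\theta}$, latent variable $x\in\mathbb R^{d_x}$ and fixed data $y$. Maximum marginal likelihood estimation (MMLE) seeks the minimiser $\bar\theta_\star$ of
$$F(\theta)=-\log\int e^{-U(\theta,x)}\,dx .$$
Stochastic approximation and particle methods for this problem (De Bortoli et al., 2020; Kuntz et al., 2023; Akyildiz et al., 2025; Sharrock and Akyildiz, 2026) rest on Fisher's identity
$$\nabla F(\theta)=\mathbb E_{p_\theta(x|y)}[\nabla_\theta U(\theta,X)].\tag{1}$$

This identity fails when the set of admissible latent values moves with $\theta$. That happens with thresholds in ordinal regression, unknown truncation points and uniform priors of unknown width. For example, take
$$U(\theta,x)=\tfrac12x^2+\tfrac12(\theta-m)^2\ \text{ on }\{|x|\le\theta\le2\},\qquad U=+\infty\text{ elsewhere}.\tag{2}$$
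The right side of (1) is $\theta-m$, whereas
$$F'(\theta)=\theta-m-\chi(\theta),\qquad \chi(\theta)=e^{-\theta^2/2}\Big/\int_0^\theta e^{-x^2/2}dx .$$
A method based on (1) therefore solves the wrong equation. The EM algorithm fails too, because its M-step can never decrease $\theta$ (compare Flury and Zoppè, 2000).

Cordero Encinar, Crucinio and Akyildiz (2025) introduced PIPGLA, whose proximal map acts on $\theta$ and $x$ jointly. They tested it on a uniform prior of unknown width. Their theorems, however, require the non-smooth part of $U$ to be finite and Lipschitz, which excludes any boundary term.

We ask whether the joint proximal step computes the missing term, and how accurately. There are two obstacles. First, the quantity to be averaged has size $\gamma^{-1/2}$ and lives in a boundary layer of thickness $\gamma^{1/2}$, where the law of the discretised chain is wrong at leading order. Second, even for a fixed convex support, the general error bounds that we know of have order $\gamma^{1/4}$ at best.

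**Contribution.**

- We prove a proximal form of Fisher's identity with error $\tilde O(\gamma^{1/2})$ (Theorem 1). It holds for convex potentials that are Lipschitz on an arbitrary convex body, at interior parameter values with finite observed information.
- Under these conditions at $\bar\theta_\star$ and strong convexity, PIPGLA has error $\tilde O(N^{-1/2}+\gamma^{1/2})$ (Theorem 3). Up to logarithms, the orders proved by Cordero Encinar et al. thus survive moving hard constraints.
- For a general convex non-smooth part and a strongly convex smooth part, we give an explicit bound of order $N^{-1/2}+\gamma^{1/4}$ (Theorem 4). Neither exponent of $\gamma$ can be improved (Proposition 5).
- With no parameter, Theorem 1 gives the order $1/2$, up to logarithms, for the bias of the projected Langevin algorithm on every convex body (Corollary 2).

Section 2 recalls earlier results and Section 3 describes the algorithm. Section 4 states the theorems, and Section 5 gives the examples showing sharpness. The appendices contain the proofs.

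**Notation.** We write $d=d_\theta+d_x$ and $\sigma=\sqrt{2\gamma}$. The two blocks of $z\in\mathbb R^d$ are $z_\theta$ and $z_x$. The convex indicator of a set $K$ is $\imath_K$, the projection onto it is $\Pi_K$, and $B(z,r)$ is a closed ball. The letter $\xi$ denotes standard Gaussian vectors, $\varphi_t$ is the $\mathcal N(0,tI)$ density, and $\varphi=\varphi_1$. Total variation takes values in $[0,1]$. Universal constants are denoted by $c$ and $C$, and $\tilde O$ hides powers of $\log(1/\gamma)$.

## 2 Background

### 2.1 Langevin dynamics on convex sets

Bubeck, Eldan and Lehec (2018) showed that the projected Langevin algorithm reaches total variation error $\varepsilon$ in a number of steps of order $\varepsilon^{-12}$, or $\varepsilon^{-8}$ for uniform targets. On general convex sets, the pathwise and Wasserstein bounds of Słomiński (2001), Lamperski (2021) and Lehec (2023) have order $\gamma^{1/4}$. The order $1/2$ is known, up to small losses, for smooth domains (Costantini et al., 1998) and for polyhedra (Słomiński, 2001; Zheng and Lamperski, 2022). Altschuler and Talwar (2023) determined the mixing time of the chain to its own biased limit.

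Recent work on Moreau–Yosida smoothing includes Xin and Zhang (2026) and Seo, Choi and Kim (2026). We know of no convergence guarantee for a Langevin-based MMLE algorithm with a moving support. Log-concave integrals can also be estimated in polynomial time by annealing (Kook and Vempala, 2025), but our subject is the much simpler particle recursion.

### 2.2 Proximal methods and standard inequalities

For a closed convex function $g$, the envelope $g^\gamma(z)$ is the minimum of $g(z')+\|z'-z\|^2/(2\gamma)$ over $z'$. The minimiser is $\operatorname{prox}^\gamma_g(z)$. The proximal map is 1-Lipschitz and equals $z-\gamma\nabla g^\gamma(z)$, and $g^\gamma$ is convex and $\gamma^{-1}$-smooth.

We use Prékopa's theorem that marginals of log-concave functions are log-concave, and the following two results.

**(F1)** Let $T$ be 1-Lipschitz and let $\mathsf P$ be the kernel of $x\mapsto T(x)+\sigma\xi$. Then
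$$\|\mathsf P^n(x,\cdot)-\mathsf P^n(x',\cdot)\|_{\rm TV}\le\frac{\|T(x)-T(x')\|}{2\sigma\sqrt n}.$$
This is the bound of Feldman et al. (2018) combined with Pinsker's inequality; see also Altschuler and Talwar (2023).

**(F2)** Let $V$ be $\mu$-strongly convex and $L$-smooth on $\mathbb R^k$, and let $\gamma\le1/L$. For square-integrable $Z$, set $Z'=Z-\gamma\nabla V(Z)+\sqrt{2\gamma/N}\,\xi$. Put $\mathcal F(\pi)=\int V d\pi+N^{-1}\int\pi\log\pi$. For every $\pi$ with finite second moment and entropy,
$$2\gamma\big(\mathcal F(\mathcal L(Z'))-\mathcal F(\pi)\big)\le(1-\gamma\mu)W_2^2(\mathcal L(Z),\pi)-W_2^2(\mathcal L(Z'),\pi)+2\gamma^2Lk/N .$$
This follows by rescaling Lemmas 3–5 of Durmus, Majewski and Miasojedow (2019).

## 3 Proximal Particle Methods with a Moving Support

Write $U=g_1+g_2$ with $g_1$ smooth, and let $\operatorname{prox}=\operatorname{prox}^\gamma_{g_2}$. We study PIPGLA with the proximal parameter equal to the step size:
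$$
\begin{aligned}
\theta_{n+1/2}&=\theta_n-\frac\gamma N\sum_{i=1}^N\nabla_\theta g_1(\theta_n,X_n^i)+\frac{\sigma}{\sqrt N}\xi^0_{n+1},&
Y_n^i&=X_n^i-\gamma\nabla_xg_1(\theta_n,X_n^i)+\sigma\xi^i_{n+1},\\
\theta_{n+1}&=\frac1N\sum_{i=1}^N\operatorname{prox}(\theta_{n+1/2},Y_n^i)_\theta,&
X^i_{n+1}&=\operatorname{prox}(\theta_{n+1/2},Y_n^i)_x .
\end{aligned}\tag{3}
$$
A particle that crosses the boundary is pushed back, and it also pushes $\theta$. To measure this push, fix $\theta$ and consider the *frozen chain*
$$Y_n=X_n-\gamma\nabla_xg_1(\theta,X_n)+\sigma\xi_{n+1},\qquad X_{n+1}=\operatorname{prox}(\theta,Y_n)_x .\tag{4}$$
At stationarity, define its parameter drift by
$$S_\gamma(\theta)=\mathbb E\Big[\nabla_\theta g_1(\theta,X_{n+1})+\frac{\theta-\operatorname{prox}(\theta,Y_n)_\theta}{\gamma}\Big].$$
We show that $S_\gamma(\theta)$ approximates $\nabla F(\theta)$, boundary term included.

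## 4 Nonasymptotic analysis

### 4.1 Assumptions

**A1.** The function $g_1$ is convex and $L$-smooth. The function $g_2$ is proper, convex and lower semi-continuous, and its domain has non-empty interior.

**A2** (at $\theta$). We have $g_2=h+\imath_K$, where $K$ is compact and convex and $h$ is convex and $G$-Lipschitz on $\mathbb R^d$. For some $z_0=(\theta,x_0)$ and $0<r\le1\le R$,
$$B(z_0,r)\subset K\subset B(z_0,R),\qquad \|\nabla g_1\|\le G\text{ on }B(z_0,2R).$$

**A3** (at $\theta$). The function $F$ is differentiable at $\theta$, and for $\|\theta'-\theta\|\le r$,
$$F(\theta')\le F(\theta)+\nabla F(\theta)\cdot(\theta'-\theta)+\tfrac{\mathcal I}2\|\theta'-\theta\|^2 .$$

**A4.** The function $g_1$ is $\mu$-strongly convex.

Assumption A2 places $\theta$ in the interior of the feasible parameter set. Assumption A3 says that the observed information is finite at this one point. After shrinking $r$, it holds wherever $F$ is twice differentiable, hence at almost every interior point by Alexandrov's theorem. Nothing is assumed about the smoothness of $\partial K$.

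The symbol $\mathsf M$ denotes a quantity, possibly different at each occurrence, that is bounded by
$$\big(d+L+G+\mathcal I+R+r^{-1}+\log(1/\gamma)\big)^C .$$
When A4 is assumed, $\mu^{-1}$ is added inside the bracket. We do not optimise $C$.

### 4.2 The proof strategy

Synchronous coupling with a reflected diffusion is the usual source of the exponent $1/4$. We work with invariant measures instead, in four steps.

1. For a half-space, the frozen chain has an exact invariant density with a boundary layer. This layer is not that of the target, but it exerts exactly the correct force on $\theta$.
2. Convexity and A3 imply that the normal to $K$ varies by $\tilde O(\sigma)$ over distances of order $\sigma$, *on average* over the boundary. Gluing the half-space layers along the true boundary then gives a density that one step moves by only $\tilde O(\sigma^3)$ in $W_1$.
3. The force has Lipschitz constant of order $1/\gamma$, but its expected time integral has Lipschitz constant $\tilde O(1)$. Step 2 therefore controls its stationary mean to accuracy $\tilde O(\sigma^3/\gamma)$.
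4. A leave-one-out argument transfers the result to $N$ interacting particles.

The half-line layer is classical for the projected random walk (Spitzer, 1957; Siegmund, 1979). Comparison through a Poisson equation is standard (Mattingly et al., 2010). Bounding reflection terms by an interior ball goes back to Tanaka (1979), and the last step adapts the stability argument of Bousquet and Elisseeff (2002).

### 4.3 The proximal Fisher identity

**Theorem 1.** *Let A1 hold, let A2 and A3 hold at $\theta$, and let $\gamma\le\min\{1/2,1/(2L)\}$. Then $(Y_n)$ in (4) has a unique invariant law $\hat\pi$, and*
$$\|S_\gamma(\theta)-\nabla F(\theta)\|+\|\hat\pi-p_\theta(\cdot|y)\|_{\rm TV}\le\mathsf M\sqrt\gamma .$$

The proof is in Appendix A. Adding a differentiable function of $\theta$ alone to $g_1$ changes $S_\gamma$ and $\nabla F$ equally. The theorem therefore also covers logistic regression with a uniform prior on $[-\theta,\theta]^{d_x}$, for $\theta$ in a bounded interval, although the normalising term $d_x\log(2\theta)$ is concave.

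When $d_\theta=0$, A3 is void and we obtain a result about sampling.

**Corollary 2.** *Let $d_\theta=0$ and $h=0$. Assume A1 and A2, and take $\gamma$ as in Theorem 1. Let $\pi\propto e^{-g_1}\mathbf 1_K$ and $X_{n+1}=\Pi_K(X_n-\gamma\nabla g_1(X_n)+\sigma\xi_{n+1})$. For any $X_0\in K$,*
$$\|\mathcal L(X_n)-\pi\|_{\rm TV}\le\mathsf M\sqrt\gamma+2e^{-n\gamma/(5R^2)} .$$

Thus $\varepsilon^{-2}$ steps suffice for accuracy $\varepsilon$, up to logarithms and a polynomial in the problem parameters.

### 4.4 Nonasymptotic analysis of PIPGLA

**Theorem 3.** *Let A1 and A4 hold, and let A2 and A3 hold at $\bar\theta_\star$. Take $\gamma$ as in Theorem 1 and deterministic starting points $(\theta_0,X_0^i)\in K$. For all $n$ and $N$,*
$$\mathbb E\big[\|\theta_n-\bar\theta_\star\|^2\big]^{1/2}\le\mathsf M\big(e^{-\mu\gamma n/4}+N^{-1/2}+\gamma^{1/2}\big).$$

The proof is in Appendix B. The next result allows unbounded supports, barriers, kinks of $F$ and estimates on the boundary. Choose any ball $B(z_0,r)$ on which $g_2$ is bounded, and set
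$$\Lambda=r^{-1}\Big(d+g_1(z_0)+\sup_{B(z_0,r)}g_2-\inf U\Big).$$
Let $\pi^N\propto\exp(-\sum_iU(\theta,x^i))$. Let $W_0$ be the $W_2$ distance from the initial law to $\pi^N$, for the norm given by $\|\theta\|^2+N^{-1}\sum_i\|x^i\|^2$.

**Theorem 4.** *Let A1 and A4 hold and let $\gamma\le1/L$. For all $n$ and $N$,*
$$\mathbb E\big[\|\theta_n-\bar\theta_\star\|^2\big]^{1/2}\le e^{-\mu\gamma n/2}W_0+\sqrt{\frac{d_\theta}{\mu N}}+\sqrt{\frac{\Lambda\sqrt{2\pi\gamma}+(\Lambda^2+2Ld)\gamma}{\mu}} .$$

The proof is in Appendix C.

### 4.5 Comparison of the bounds

All three rows assume A1 and A4. The last column counts iterations to reach error $\varepsilon$, with $N$ of order $\varepsilon^{-2}$. Logarithms are omitted.

| Result | Non-smooth part | Moving support | Bias | Iterations |
|---|---|---|---|---|
| Cordero Encinar et al. (2025, Theorem 4.2) | finite and Lipschitz | no | $\gamma^{1/2}$ | $\varepsilon^{-2}$ |
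| Theorem 3 | A2 and A3 at $\bar\theta_\star$ | yes | $\gamma^{1/2}$ | $\varepsilon^{-2}$ |
| Theorem 4 | arbitrary | yes | $\gamma^{1/4}$ | $\varepsilon^{-4}$ |

## 5 Examples

Define the error that remains with unlimited time and particles by
$$\mathcal E(\gamma)=\liminf_{N\to\infty}\lim_{n\to\infty}\mathbb E[\|\theta_n-\bar\theta_\star\|^2]^{1/2}.$$

**Proposition 5.** *The following hold for all sufficiently small $\gamma$.*

*(i) Model (2) with $m=1-\chi(1)$ satisfies A1–A4 at $\bar\theta_\star=1$, and $\mathcal E(\gamma)\ge c\gamma^{1/2}$.*

*(ii) Let $\alpha=\gamma^{1/4}$, $g_1=\frac12\|\theta\|^2+\frac12x^2-\frac\alpha2\theta_1$ and $g_2=\imath_K$, where*
$$K=\{(\theta_1,\theta_2,x)\in[-1,1]^3:\ |x+\theta_2|\le1-\alpha\theta_1\}.$$
*Then A1, A2 and A4 hold at $\bar\theta_\star=0$ with constants independent of $\gamma$, and $\mathcal E(\gamma)\ge c\gamma^{1/4}$.*

The proof is in Appendix D. The model in (ii) depends on $\gamma$, so this is a worst-case statement. It shows that A3 cannot be removed from Theorem 3, and that the exponent in Theorem 4 is optimal.

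## 6 Conclusion

Applying the proximal map jointly to the parameter and the latent variable supplies the boundary term missing from Fisher's identity. For convex models, the order $1/2$ needs regularity of the marginal likelihood at one point and none of the boundary. Our guarantees for the full algorithm use joint strong convexity and an exact proximal map. Removing the logarithms and finding the best dependence on the dimension remain open.

## A Theoretical Analysis of the Frozen Chain

In Appendices A and B, both $u\lesssim v$ and $u=O(v)$ mean $\|u\|\le\mathsf Mv$. We may assume $\sigma\le1/\mathsf M$ for any of the finitely many $\mathsf M$ that occur. Otherwise $1/\gamma\lesssim1$, and the claims are trivial.

### A.1 Preliminaries

Translate so that $z_0=0$, and identify $x$ with $(0,x)\in\mathbb R^d$. For a unit vector $e$ and $0<t<1$, the fibre of $K$ over $tre$ contains $(1-t)$ times the fibre over $0$. Hence $\|\nabla F(0)\|\le(d+4GR)/r$. Subtracting $F(0)+\nabla F(0)\cdot\theta$ from $g_1$, we may assume $F\ge F(0)=0$.

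Only the values of $g_1$ on $B(0,2R)$ matter, so we extend it from that ball as a Lipschitz convex function. After enlarging $G$, the functions $g_1$, $h$ and $g=g_1+h$ are all $G$-Lipschitz. Fix a measurable subgradient $a(z)\in\partial g(z)$.

Define the signed distance
$$s(z)=\max_{\|\nu\|=1}\Big(\nu\cdot z-\max_{z'\in K}\nu\cdot z'\Big),$$
and let $\nu(z)$ be a measurable maximiser. The function $s$ is convex and 1-Lipschitz, with $\nu\in\partial s$. Moreover $K=\{s\le0\}$ and $z-\Pi_Kz=s_+\nu$. By A2, $\|x\|-R\le s(x)\le\nu_x\cdot x-r$. Therefore
$$\nu_x\cdot x/\|x\|\ge\alpha_0:=r/(2R)\qquad\text{whenever }s(x)\ge-r/2.\tag{5}$$

Let $V(t)=\int_{s\le t}e^{-g}dx$ and $p_0=(d+GR)/r$. Then $V(0)=1$, and $V$ is log-concave by Prékopa's theorem. Since $s(0)\le-r$, convexity gives, in $\mathbb R^{d_x}$,
$$\{s\le t\}\subset(1+t/r)\{s\le0\}\quad(t\ge0),\qquad \{s\le-t\}\supset(1-t/r)\{s\le0\}\quad(0\le t\le r).$$
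Thus $V(t)\le e^{p_0t}$ and $V(-t)\ge1-p_0t$ for $t\ge0$. Taking a tangent to $\log V$ at zero, we find $p\in[0,p_0]$ with
$$V(t)\le e^{pt}\quad(t\in\mathbb R),\qquad\int_{|s|\le t}e^{-g}dx\le2p_0te^{p_0t}\quad(t>0).\tag{6}$$

The chain $(Y_n)$ has kernel $\mathsf P:x\mapsto T(x)+\sigma\xi$, where
$$T(x)=x^+-\gamma\nabla_xg_1(x^+),\qquad x^+=\operatorname{prox}(x)_x .$$
The map $T$ is 1-Lipschitz and its range has diameter at most $2R$. By (F1), $\mathsf P^n$ halves total variation distances once $n\ge2R^2/\gamma$. So $\hat\pi$ exists and is unique. We have $S_\gamma(0)=\hat\pi(f)$ for
$$f(x)=\nabla_\theta g_1(x^+)-\operatorname{prox}(x)_\theta/\gamma .$$

Put $b(x)=T(x)-x$. The optimality condition reads $\operatorname{prox}(z)=\Pi_K(z-\gamma\zeta)$ for some $\zeta\in\partial h(\operatorname{prox}(z))$. Hence
$$b=-s_+\nu_x+O(\gamma),\qquad\gamma f=s_+\nu_\theta+O(\gamma).\tag{7}$$
If $s(x)<-\gamma G$, the projection is inactive. In that case, for a subgradient $a'$ of $g$ at a point within $\gamma G$ of $x$,
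$$b(x)=-\gamma a'_x+O(\gamma^2),\qquad f(x)=a'_\theta+O(\gamma).\tag{8}$$

### A.2 The boundary is flat on average

**Lemma 6.** *Let $\sigma\le\rho\lesssim\sigma$. There is a measurable $\beta\ge0$ with $\int\beta e^{-g}dx\lesssim\sigma^2$ such that, for every $z'\in\mathbb R^d$ with $\|z'-x\|\le\rho$:*

*(i) if $|s(x)|\le3\rho$, then $\|\n u(z')-\nu(x)\|\le\beta(x)$;*

*(ii) if $s(x)<-3\rho$, then $\rho\|a'-a(x)\|\le\beta(x)$ for all $a'\in\partial g(z')$.*

*Moreover, with $k_0(t)=\sigma^{-1}\varphi(t/\sigma)$,*
$$\int_{s\le0}a_\theta e^{-g}dx+\int k_0(s)\nu_\theta e^{-g}dx=O(\sigma).\tag{9}$$

*Proof.* For $\tau\in\{\sigma,\rho\}$ and $\xi\in\mathbb R^d$, define
$$m_\tau(x,\xi)=\mathbf 1\{s+\tau\nu\cdot\xi\le0\}\,e^{-g-\tau a\cdot\xi}-e^{-U(x+\tau\xi)},$$
where $s,\nu,g,a$ are evaluated at $x$. Convexity of $s$ and $g$ gives $m_\tau\ge0$.

Since $\|\nu\|=1$, a Gaussian shift and (6) bound the integrated expectation of the first term by
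$$e^{\tau^2G^2/2}\,\mathbb EV(\tau\xi_1+\tau^2G)\le e^{\tau^2(G+p_0)^2/2}.$$
The integrated expectation of the second term is $\mathbb Ee^{-F(\tau\xi_\theta)}$. By A3, this is at least $1-\tau^2d_\theta(\mathcal I/2+r^{-2})$. Therefore
$$\int\mathbb E\,m_\tau\,dx\lesssim\sigma^2.\tag{10}$$
Set $\beta=Ce^{g}\,\mathbb E\,m_\rho$. Each event used below confines two coordinates of $\xi$ to a bounded set. On such an event, Jensen's inequality in the other coordinates shows that $e^{-\rho a\cdot\xi}$ has conditional mean at least $1/2$.

*(i)* Write $\nu'=\nu(z')$, $\delta=\|\nu'-\nu\|>0$ and $t=s(x)/\rho$. Put $e=(\nu'-\nu)/\delta$ and $\bar\nu=(\nu+\nu')/2$, so that $\bar\nu\perp e$. The subgradient inequalities at $z'$ and at $x$ give
$$s(x+\rho\xi)/\rho\ge t-\delta+\nu'\cdot\xi .$$
Suppose that $10\le e\cdot\xi\le11$ and $|t+\bar\nu\cdot\xi|<4\delta$. Then $t+\nu\cdot\xi<0$ while $x+\rho\xi\notin K$, so $m_\rho=e^{-g-\rho a\cdot\xi}$.

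Let $\xi'$ be the coordinate of $\xi$ along $\bar\nu$. If $\delta\ge1$, the second condition holds whenever $|\xi'|<1$. If $\delta<1$, it holds for $\xi'$ in a subinterval of $[-9,9]$ of length at least $8\delta$. In both cases the event has probability at least $c\delta$.

*(ii)* Now let $\delta=\|a'-a\|>0$ and $e=(a'-a)/\delta$. Convexity gives
$$g(x+\rho\xi)-g(x)-\rho a\cdot\xi\ge\rho\delta(e\cdot\xi-1).$$
Let $\xi'$ be the coordinate of $\xi$ along $\nu-(\nu\cdot e)e$. On the event $\{2\le e\cdot\xi\le3,\ -1\le\xi'\le0\}$ we have $\nu\cdot\xi\le3$. There $m_\rho\ge e^{-g-\rho a\cdot\xi}(1-e^{-\rho\delta})$, and $\rho\delta\le1$. This proves (ii).

*Proof of (9).* By the definition of $m_\sigma$,
$$\frac1\sigma\int\mathbb E\big[\xi_\theta\mathbf 1\{s+\sigma\nu\cdot\xi\le0\}e^{-\sigma a\cdot\xi}\big]e^{-g}dx=\frac1\sigma\mathbb E\big[\xi_\theta(e^{-F(\sigma\xi_\theta)}-1)\big]+\frac1\sigma\int\mathbb E[\xi_\theta m_\sigma]dx .$$
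The right side is $O(\sigma)$. On $\{\|\xi\|\le\mathsf M\}$ this follows from A3, $F\ge0$ and (10). On the complement, use $\int m_\sigma dx\le e^{\sigma(G+p_0)\|\xi\|}$.

On the left, replacing $e^{-\sigma a\cdot\xi}$ by $1-\sigma a\cdot\xi$ costs $O(\sigma)$. The constant term contributes exactly $-\int k_0(s)\nu_\theta e^{-g}$. In the linear term, replacing the indicator by $\mathbf 1\{s\le0\}$ costs $O(\sigma)$ by (6), and leaves $-\int_{s\le0}a_\theta e^{-g}$. ∎

### A.3 The half-space profile

Consider a half-space with unit normal $\nu$ and no other potential. In the coordinate $t=s/(\sigma\|\nu_x\|)$, the chain is
$$t\mapsto t-\omega t_++\xi,\qquad\omega=\|\nu_x\|^2 .\tag{11}$$

**Lemma 7.** *For $\omega\in[\alpha_0^2,1]$, the chain (11) has an invariant density $\psi_\omega\ge0$, of infinite mass, that is $\mathsf M$-Lipschitz in $(t,\omega)$ and satisfies*
$$|\psi_\omega(t)-\mathbf 1_{t<0}|\le\mathsf Me^{-|t|/\mathsf M},\qquad\omega\int_0^\infty t\,\psi_\omega(t)\,dt=\tfrac12 .$$

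*Proof.* Define $A_\omega u(t)=u(t)$ for $t<0$ and $A_\omega u(t)=u(t/(1-\omega))$ for $t\ge0$. The latter is read as zero when $\omega=1$. One step of (11) sends the tail function $u$ of a measure to $Q_\omega u=\varphi*A_\omega u$.

*Existence.* Let $\kappa=\alpha_0^2/C$, $w(t)=e^{-\kappa|t-3|}$ and $W(t)=\kappa\int_t^\infty w$. Then $W''=\kappa^2w\operatorname{sign}(t-3)$, and
$$W-Q_\omega W=\varphi*(W-A_\omega W)-\tfrac12\int_0^1\varphi_v*W''\,dv .$$
The first term is non-negative. For $t\ge0$ it is at least $c\omega\kappa w$, because $A_\omega W(t)\le W(t+\omega)$ for $t\ge1$. The second term, including its sign, is at least $-C\kappa^2w$ everywhere and at least $\kappa^2w/4$ for $t<0$. With $\kappa$ small enough we get $W-Q_\omega W\ge\kappa^2w/4$. Consequently
$$\sum_{k\ge0}Q_\omega^k\big(e^{-\kappa|\cdot|}\big)\lesssim e^{-\kappa t_+}.\tag{12}$$

Let $t_-=\max\{-t,0\}$. We have $Q_\omega t_-=t_-+u_0$ with $0\le u_0\le Ce^{-|t|}$. Hence $Q_\omega^nt_-$ increases to a non-increasing fixed point
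$$\Gamma=t_-+H_\omega,\qquad H_\omega=\sum_kQ_\omega^ku_0\lesssim e^{-\kappa t_+}.$$
Its density
$$\psi_\omega=-\Gamma'=\int_t^\infty\varphi-\varphi'*A_\omega H_\omega\tag{13}$$
is invariant, bounded and Lipschitz in $t$, and it decays exponentially at $+\infty$.

*Dependence on $\omega$.* Suppose that $|u|\le e^{-\kappa t_+}$. The part of $Q_\omega u(t)$ that depends on $\omega$ is
$$\int_0^\infty(1-\omega)\,\varphi(t-(1-\omega)v)\,u(v)\,dv .$$
Its $\omega$-derivative is at most $Ce^{-\kappa|t|}\int_0^\infty(1+v)e^{-\kappa\alpha_0^2v}dv\lesssim e^{-\kappa|t|}$. The same bound holds with $\varphi'$ in place of $\varphi$. The partial sums $H^{(n)}_\omega=\sum_{k<n}Q_\omega^ku_0$ satisfy
$$H^{(n)}_\omega-H^{(n)}_{\omega'}=\sum_{k<n}Q_\omega^k(Q_\omega-Q_{\omega'})H_{\omega'}^{(n-1-k)} .$$
By (12), $|H_\omega-H_{\omega'}|\lesssim|\omega-\omega'|$. By (13), the same holds for $\psi_\omega$.

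*Behaviour at $-\infty$.* The function $\Delta=\Gamma-A_\omega\Gamma$ is supported on $[0,\infty)$, where $\Delta\lesssim e^{-\kappa t}$. The fixed point equation reads
$$\varphi*\Gamma-\Gamma=\varphi*\Delta.\tag{14}$$
Taking Fourier transforms of tempered distributions gives
$$\widehat{\psi_\omega''}(k)=-\frac{ik^3}{e^{k^2/2}-1}\,\hat\Delta(k).$$
The right side is analytic with Gaussian decay in the strip $|\operatorname{Im}k|\le\kappa/2$. Shifting the contour yields $|\psi_\omega''|\lesssim e^{-\kappa|t|/2}$. Since $\psi_\omega$ is bounded, it converges at this rate at $-\infty$. The limit is 1 because $\Gamma-t_-$ is bounded.

Finally, integrate (14) over $\mathbb R$. The left side gives $\frac12\int\Gamma''=\frac12$. The right side gives $\omega\int_0^\infty\Gamma=\omega\int_0^\infty t\psi_\omega$. ∎

### A.4 An almost invariant density

For $\|\nu_x\|\ge\alpha_0$, put
$$\Psi(t,\nu)=\psi_{\|\nu_x\|^2}\big(t/(\sigma\|\nu_x\|)\big).$$
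Choose $\sigma\le\ell\lesssim\sigma$ such that
$$|\Psi(t,\nu)-\mathbf 1_{t<0}|+\varphi(t/\sigma)\le\gamma^2e^{-|t|/\ell}\qquad\text{for }|t|\ge\ell.\tag{15}$$
Define
$$q=e^{-g}\big(\mathbf 1_{s<-\ell}+\Psi(s,\nu)\mathbf 1_{|s|\le\ell}\big).$$
This is well defined by (5), and $\int q=1+O(\sigma)$ by (6).

**Lemma 8.** *For every Lipschitz $v$, we have $\big|\int(\mathsf Pv-v)\,q\,dx\big|\lesssim\sigma^3\operatorname{Lip}(v)$.*

*Proof.* Define the flux
$$J[q,b](x)=\int q(x')\,j(x-x',b(x'))\,dx',\qquad j(u,b)=b\int_0^1\varphi_{\sigma^2}(u-tb)\,dt-\frac12\int_0^{\sigma^2}\nabla\varphi_t(u)\,dt .$$
The fundamental theorem of calculus and the heat equation give $\int(\mathsf Pv-v)q=\int J\cdot\nabla v$. It suffices to show that $\|J\|_{L^1}\lesssim\sigma^3$.

For $\|b\|,\|b'\|\lesssim\sigma$,
$$\|j(\cdot,b)\|_{L^1}\lesssim\sigma,\qquad\|j(\cdot,b)-j(\cdot,b')\|_{L^1}\lesssim\|b-b'\|.\tag{16}$$
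If $\|b\|\le2\ell$ and $\|u\|\ge4\ell$, then $\varphi_{\sigma^2}(u-tb)\le2^{d_x}\varphi_{4\sigma^2}(u)$. Gaussian tail bounds therefore provide $4\ell\le\ell'\lesssim\sigma$ with
$$\int_{\|u\|>\ell'}e^{G\|u\|}\sup_{\|b\|\le2\ell}\|j(u,b)\|\,du\le\gamma^2.\tag{17}$$
Let $\tilde J$ be the flux with $j$ truncated to $\|u\|\le\ell'$. By (7) and (17), $\|J[q,b]-\tilde J[q,b]\|_{L^1}\lesssim\gamma^2$.

Fix $\rho=10d\ell'+2\ell/\alpha_0$ and take $\beta$ from Lemma 6. For $w\in\mathbb R^{d_x}$, let $D(w)$ be the average of $\|\tilde J[q,b]\|$ over $B(w,\rho/2)$. Then $\|\tilde J[q,b]\|_{L^1}=\int D$. Only points of $B_w=B(w,\rho/2+\ell')$ contribute to $D(w)$, and $B_w$ has at most twice the volume of $B(w,\rho/2)$.

If $s(w)>3\rho$, then $D(w)=0$. Otherwise we compare $(q,b)$ with a model $(q_w,b_w)$ whose flux vanishes.

*Interior case: $s(w)<-3\rho$.* Take
$$q_w(x)=e^{-g(w)-a_x(w)\cdot(x-w)},\qquad b_w=-\gamma a_x(w).$$
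Since $\sigma^2=2\gamma$, this density is invariant under $x\mapsto x+b_w+\sigma\xi$. Its flux is therefore divergence-free. By symmetry the flux is a constant multiple of $q_wa_x(w)$, so it is zero. By (17), $\|\tilde J[q_w,b_w]\|\lesssim\gamma^2e^{-g(w)}$ on $B_w$. Lemma 6(ii) and (8) give, on $B_w$,
$$|q-q_w|\lesssim\beta(w)e^{-g(w)},\qquad\|b-b_w\|\lesssim\sigma\beta(w)+\gamma^2 .$$
By (16) and the volume ratio, $D(w)\lesssim(\sigma\beta(w)+\gamma^2)e^{-g(w)}$.

*Boundary case: $|s(w)|\le3\rho$.* Let $s_w(x)=s(w)+\nu_x(w)\cdot(x-w)$, and take
$$q_w=e^{-g(w)}\Psi(s_w,\nu(w)),\qquad b_w=-(s_w)_+\nu_x(w).$$
The flux is divergence-free by Lemma 7. It is parallel to $\nu_x(w)$, depends only on $s_w$, and tends to zero as $s_w\to+\infty$. So it is zero.

Again $\|\tilde J[q_w,b_w]\|\lesssim\gamma^2e^{-g(w)}$. For source points with $s_w\le\ell$, the truncation error is bounded by (17). For those with $s_w>\ell$, integrate out the directions orthogonal to $\nu_x(w)$ and use (15).

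By Lemma 6(i), on $B_w$ we have $\|\nu-\nu(w)\|\le\beta(w)$ and $0\le s-s_w\le\rho\beta(w)$. Lemma 7, (7) and (15) then give
$$|q-q_w|\lesssim(\beta(w)+\sigma)e^{-g(w)},\qquad\|b-b_w\|\lesssim\sigma\beta(w)+\sigma^2 .$$
Hence $D(w)\lesssim(\sigma\beta(w)+\sigma^2)e^{-g(w)}$.

Integrate over $w$. Since $\int\beta e^{-g}\lesssim\sigma^2$ and $\int_{|s|\le3\rho}e^{-g}\lesssim\sigma$, we obtain $\int D\lesssim\sigma^3$. ∎

**Lemma 9.** *We have $\int fq\,dx=O(\sigma)$.*

*Proof.* Let $k_1(t,\nu)=\gamma^{-1}t_+\Psi(t,\nu)$. Lemma 7 gives $\int k_1(t,\nu)\,dt=1$ for every admissible $\nu$. Use (8) and Lemma 6(ii) on $\{s<-3\rho\}$, and (6) and (7) elsewhere. This yields
$$\int fq=\int_{s\le0}a_\theta e^{-g}+\int_{|s|\le\ell}k_1(s,\nu)\nu_\theta e^{-g}+O(\sigma).$$
Put $k=(k_1-k_0)\nu_\theta$. By (9) and (15), it remains to show that $\int_{|s|\le\ell}k(s,\nu)e^{-g}=O(\sigma)$.

For fixed $\nu$ we have $\int_{-\ell}^\ell k(t,\nu)\,dt=O(\gamma)$. On $|t|\le\ell$, both $k$ and its Lipschitz constant in $\nu$ are $O(1/\sigma)$.

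Use polar coordinates $x=\tau e$. By (5), the set $\{|s|\le\ell\}$ meets each ray in an interval $I_e$ of length between $2\ell$ and $\rho$. On this interval $\partial_\tau s=\nu_x\cdot e\in[\alpha_0,1]$ almost everywhere. Also $\tau\ge r/2$, so the weight $m(\tau)=\tau^{d_x-1}e^{-g(\tau e)}$ varies by a factor $1+O(\sigma)$. Change variables from $\tau$ to $s$, and freeze $\nu$ and $m$ at any $\tau_0\in I_e$. Lemma 6(i) gives
$$\Big\|\int_{I_e}k(s,\nu)\,m\,d\tau\Big\|\lesssim(\beta(\tau_0e)+\sigma)\,m(\tau_0).$$
Average over $\tau_0\in I_e$ and integrate over $e$. The result is $\lesssim\sigma^{-1}\int_{|s|\le\ell}(\beta+\sigma)e^{-g}\lesssim\sigma$. ∎

### A.5 The accumulated force is Lipschitz

Let $n_0$ be the least power of two with $n_0\ge2R^2/\gamma$. For bounded $u$, (F1) gives
$$\operatorname{Lip}(\mathsf P^nu)\le\frac{\operatorname{osc}u}{2\sigma\sqrt n},\qquad\operatorname{osc}(\mathsf P^{n_0}u)\le\tfrac12\operatorname{osc}u.\tag{18}$$

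**Lemma 10.** *The functions $v_n=\gamma\sum_{k<n}\mathsf P^kf$ satisfy $\operatorname{Lip}(v_n)\lesssim1$ along a sequence $n\to\infty$.*

*Proof.* By (5), $s(\Pi_K(x)_x)\le s_+(x)\|\nu_\theta\|\le(1-\alpha_0^2)^{1/2}s_+(x)$. Hence
$$\|s_+(Y_{k+1})\|_{L^2}\le(1-\alpha_0^2)^{1/2}\|s_+(Y_k)\|_{L^2}+O(\sigma).$$
Since $T$ is bounded, there is $n_1\lesssim1$ such that $\|s_+(Y_{n_1})\|_{L^2}\lesssim\sigma$, uniformly in $Y_0$.

Fix $n\le n_0$ and $Y_0=x$. Put $\epsilon=\min\{r,\sigma\sqrt n\}$ and $x'=x(r-\epsilon)/(r+s_+(x))$. Then
$$s(x')\le-\epsilon,\qquad\|x-x'\|\le(R/r)(s_+(x)+\epsilon).$$
For every $w$, convexity gives $\nu_x(w)\cdot(w-x')\ge s(w)+\epsilon$. Therefore
$$\|\Pi_K(w)_x-x'\|^2\le\|w-x'\|^2-2\epsilon\,s_+(w).$$
The remainder of a step adds $O(\gamma)$ to the expected squared distance. Summing over $n$ steps,
$$\sum_{k<n}\mathbb E\,s_+(Y_k)\lesssim(s_+(x)^2+\sigma^2n)/\epsilon .$$
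Apply this from time $n_1$ onwards and use (7). We find that
$$u_n=\gamma\sum_{k=n_1}^{n_1+n-1}\mathsf P^kf\qquad\text{satisfies}\qquad\sup\|u_n\|\lesssim\sigma\sqrt n .$$

Now split the sum defining $v_n$ into three groups.

- The first $n_1+1$ terms are each 2-Lipschitz, because $\gamma f$ is 2-Lipschitz and $T$ is 1-Lipschitz.
- Next come the blocks $\mathsf P^nu_n$ for $n=1,2,4,\dots,n_0/2$. Each has Lipschitz constant $O(1)$ by (18), and there are $\log_2n_0\lesssim1$ of them.
- The remaining blocks are $\mathsf P^{jn_0}u_{n_0}$ for $j\ge1$. By (18), their Lipschitz constants are $O(2^{-j})$.

Summing these bounds proves the lemma. ∎

### A.6 Proof of Theorem 1 and Corollary 2

Since $\mathsf Pv_n-v_n=\gamma(\mathsf P^nf-f)$, Lemmas 8 and 10 give $\int(\mathsf P^nf-f)q=O(\sigma)$ along a sequence $n\to\infty$. The function $\mathsf Pf$ is bounded, so $\mathsf P^nf\to\hat\pi(f)$ uniformly. By Lemma 9, $\hat\pi(f)=O(\sigma)$. This proves the bound on the drift.

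For $|u|\le1$, (18) shows that $\sum_{k=1}^n\mathsf P^ku$ has Lipschitz constant $O(\sqrt{n_0}/\sigma)=O(\sigma^{-2})$, uniformly in $n$. Lemma 8 then gives $\|\hat\pi-q\mathsf P\|_{L^1}\lesssim\sigma$.

If $s(x)<-3\rho$, then $q=e^{-g}$ and $b=O(\gamma)$ on $B(x,\ell')$. Thus
$$(q\mathsf P)(x)\ge\int_{B(x,\ell')}e^{-g(x')}\varphi_{\sigma^2}(x-x'-b(x'))\,dx'\ge(1-\mathsf M\sigma)e^{-g(x)} .$$
The set $\{s<-3\rho\}$ has posterior mass $1-O(\sigma)$, and $q\mathsf P$ has total mass $1+O(\sigma)$. So $q\mathsf P$ is within $O(\sigma)$ of the posterior in $L^1$. This completes the proof of Theorem 1.

For Corollary 2, note that $X_n=\Pi_KY_{n-1}$ and that $\Pi_K$ preserves $\pi$. Moreover, every $\lceil2R^2/\gamma\rceil\le3R^2/\gamma$ steps halve the distance from $\mathcal L(Y_n)$ to $\hat\pi$. ∎

## B Proof of Theorem 3

Translate so that $z_0=(\bar\theta_\star,x_0)=0$. At integer times, $\|\theta_n\|\le R$ and $\|X_n^i\|\le R$. We may therefore assume $N\ge2$ and $n\ge1$. Let $(\bar X^i_n,\bar Y^i_n)$ be independent stationary copies of (4) at $\theta=0$, driven by the same noises $\xi^i$ as (3).

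**Total displacement.** Let $z^+=\operatorname{prox}(z)$. Test $z-z^+\in\gamma\partial g_2(z^+)$ against the point of $B(0,r)$ in the direction of $z-z^+$. This gives $r\|z-z^+\|\le(z-z^+)\cdot z^+ +2\gamma GR$, and hence
$$\|z^+\|^2\le\|z\|^2-2r\|z-z^+\|+4\gamma GR.\tag{19}$$

Let $e_n^i$ and $\bar e_n^i$ be the displacements $z-\operatorname{prox}(z)$ in the steps producing $X^i_n$ and $\bar X_n^i$. Sum (19) for a frozen chain over $\lceil1/\gamma\rceil$ consecutive steps. We obtain
$$2r\sum_k\|\bar e_k^i\|\le C_0+2\sigma\sum_kw_k\cdot\xi_k^i+\sigma^2\sum_k\|\xi_k^i\|^2 .$$
Here the $w_k$ are predictable, $\|w_k\|\le R+G$, and $C_0$ is a polynomial in $R$ and $G$. For the interacting system, average (19) over $i$, apply Jensen's inequality to the $\theta$ component, and sum in the same way. For every such block and every $p\ge2$, it follows that
$$\Big\|\sum_k\|\bar e_k^i\|\Big\|_{L^p}\lesssim p,\qquad\frac1N\sum_i\mathbb E\sum_k\|e_k^i\|\lesssim1.\tag{20}$$
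By stationarity, $\mathbb E\|\bar e_n^i\|\lesssim\gamma$. The constants in these bounds do not depend on $\gamma$.

**Coupling.** Set
$$D_n=\|\theta_n\|^2+\frac1N\sum_i\|X_n^i-\bar X_n^i\|^2,\qquad D_{n+1/2}=\|\theta_{n+1/2}\|^2+\frac1N\sum_i\|Y_n^i-\bar Y_n^i\|^2 .$$
Let $\bar e_n=N^{-1}\sum_i(\bar e_n^i)_\theta$. The vector $\theta_n+\bar e_n$ is the average of the $\theta$ components of $\operatorname{prox}(\theta_{n-1/2},Y^i_{n-1})-\operatorname{prox}(0,\bar Y^i_{n-1})$. Non-expansiveness and Jensen's inequality give
$$D_n\le D_{n-1/2}-2\theta_n\cdot\bar e_n.\tag{21}$$
In particular, $\mathbb E\|\theta_n\|^2\le\mathbb ED_{n-1/2}+O(\gamma)$.

For the gradient step, put
$$\Delta^i=(\theta_n,X_n^i-\bar X_n^i),\qquad\delta^i=\gamma\nabla g_1(\theta_n,X_n^i)-\gamma\nabla g_1(0,\bar X_n^i).$$
Strong convexity and co-coercivity give $\Delta^i\cdot\delta^i\ge\max\{\gamma\mu\|\Delta^i\|^2,\,2\|\delta^i\|^2\}$. Expanding the squares,
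$$\mathbb ED_{n+1/2}\le(1-\gamma\mu)\mathbb ED_n-\frac{2\gamma}N\sum_i\mathbb E\big[\theta_n\cdot\nabla_\theta g_1(0,\bar X_n^i)\big]+2\gamma^2G^2+\frac{2\gamma d_\theta}N .$$
Insert (21). The two cross terms combine, up to $O(\gamma^2)$, into $-2\gamma N^{-1}\sum_i\mathbb E[\theta_n\cdot f(\bar Y^i_{n-1})]$.

By Theorem 1, $\|S_\gamma(0)\|^2\lesssim\gamma$. Put $\eta=1-\gamma\mu/2$ and $f_n^i=\gamma\big(f(\bar Y_{n-1}^i)-S_\gamma(0)\big)$. Young's inequality yields
$$\mathbb ED_{n+1/2}\le\eta\,\mathbb ED_{n-1/2}+\mathsf M\gamma(\gamma+N^{-1})-\frac2N\sum_i\mathbb E[\theta_n\cdot f_n^i].\tag{22}$$

**Leaving out one particle.** The proximal update can be written as $\theta_n=\theta_{n-1/2}-N^{-1}\sum_j(e_n^j)_\theta$. Let $\theta_n^{(i)}$ come from the system in which the $i$-th term is deleted from both parameter updates, keeping the factor $1/N$. It is independent of the centred variable $f_n^i$.

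Use the norm given by $\|\theta\|^2+N^{-1}\sum_{j\ne i}\|x^j\|^2$. In this norm the reduced gradient step is an $\eta$-contraction. The reduced proximal step is non-expansive, being a gradient step on a convex $\gamma^{-1}$-smooth function. The full system differs from the reduced one only by the deleted terms. Therefore
$$\|\theta_n-\theta_n^{(i)}\|\le\frac1N\sum_{k=1}^n\eta^{n-k}(\|e_k^i\|+\gamma G).$$

Iterate (22) up to time $m$. For $k\le n\le m$ we have $\eta^{m-k}\le\eta^{(m-k)/2}\eta^{(m-n)/2}$. The last terms in (22) thus contribute at most $2N^{-2}\sum_i\mathbb E[\Sigma_i\bar\Sigma_i]$, where
$$\Sigma_i=\sum_{k\le m}\eta^{(m-k)/2}(\|e_k^i\|+\gamma G),\qquad\bar\Sigma_i=\sum_{n\le m}\eta^{(m-n)/2}\|f_n^i\| .$$
Regard $i$ as uniformly random. By (20), $\|\Sigma_i\|_{L^1}\lesssim1$ and $\|\bar\Sigma_i\|_{L^p}\lesssim p$. Boundedness of $K$ gives $\|\Sigma_i\|_{L^2}\lesssim1/\gamma$. Hölder's inequality with $p=2+\log(1/\gamma)$ now shows that
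$$\mathbb E[\Sigma_i\bar\Sigma_i]\le\|\Sigma_i\|_{L^1}^{1-2/p}\|\Sigma_i\|_{L^2}^{2/p}\|\bar\Sigma_i\|_{L^p}\lesssim1 .$$
Since $\mathbb ED_{1/2}\lesssim1$, we conclude that $\mathbb ED_{m+1/2}\lesssim\eta^m+\gamma+N^{-1}$. The theorem follows from (21). ∎

## C Proof of Theorem 4

Work in the coordinates $(\theta,x^1/\sqrt N,\dots,x^N/\sqrt N)$. There $N^{-1}\sum_ig_1(\theta,x^i)$ is $\mu$-strongly convex and $L$-smooth, so (F2) applies to the first half-step with $\pi=\pi^N$.

For the second half-step, use
$$\|\operatorname{prox}(z)-z'\|^2\le\|z-z'\|^2-2\gamma\big(g_2^\gamma(z)-g_2(z')\big).$$
Average this over the particles, apply Jensen's inequality in $\theta$, and integrate against an optimal coupling with $\pi^N$. Let $W_n$ be the distance to $\pi^N$ at time $n$. Adding (F2) and using the Gibbs variational principle gives
$$W_{n+1}^2\le(1-\gamma\mu)W_n^2+2\gamma^2Ld+\frac{2\gamma}N\log\frac{\mathcal Z_\gamma}{\mathcal Z}.\tag{23}$$
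Here $\mathcal Z=\int\prod_ie^{-U(\theta,x^i)}$, and $\mathcal Z_\gamma$ is the same integral with $g_2^\gamma$ in place of $g_2$.

To bound this ratio, define
$$U_t(z)=g_1(z)+\inf_{B(z,t)}g_2,\qquad Z(\theta,t)=\int e^{-U_t(\theta,x)}dx .$$
The function $U_t(z)$ is jointly convex in $(t,z)$, so $Z$ is log-concave. Let $\tau,\tau_1,\dots,\tau_N$ be independent, with $\mathbb P(\tau\ge t)=e^{-t^2/(2\gamma)}$. Considering the event $\tau\ge\|z-\operatorname{prox}(z)\|$ shows that $e^{-g_1-g_2^\gamma}\le\mathbb Ee^{-U_\tau}$. With $\bar\tau=N^{-1}\sum_i\tau_i$, we obtain
$$\mathcal Z_\gamma\le\mathbb E\int\prod_iZ(\theta,\tau_i)\,d\theta\le\mathbb E\int Z(\theta,\bar\tau)^N\,d\theta .$$

For $\epsilon=t/r$, put $z_\epsilon=(z+\epsilon z_0)/(1+\epsilon)$. If $\|z'-z\|\le t$, then $z_\epsilon$ is a convex combination, with the same weights, of $z'$ and a point of $B(z_0,r)$. Convexity gives
$$U_t(z)\ge U(z_\epsilon)-\epsilon(r\Lambda-d).$$
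Changing variables, $\int Z(\theta,t)^Nd\theta\le e^{N\Lambda t}\mathcal Z$. Since $\tau/\sqrt\gamma$ is the norm of a planar standard Gaussian, Gaussian concentration yields
$$N^{-1}\log(\mathcal Z_\gamma/\mathcal Z)\le\log\mathbb Ee^{\Lambda\tau}\le\Lambda\sqrt{\pi\gamma/2}+\Lambda^2\gamma/2 .$$
Iterating (23) bounds $W_n$ by the first and third terms in the theorem.

Finally, $F$ is $\mu$-strongly convex by Prékopa's theorem. For $0<t<1$,
$$F(\bar\theta_\star+t(\theta-\bar\theta_\star))\le F(\theta)-\tfrac\mu2(1-t^2)\|\theta-\bar\theta_\star\|^2 .$$
Multiply by $-N$, exponentiate and integrate. Jensen's inequality gives
$$-d_\theta\log t\ge\tfrac{N\mu}2(1-t^2)\,\mathbb E_{\pi^N}\|\theta-\bar\theta_\star\|^2 .$$
Letting $t\uparrow1$ bounds the expectation by $d_\theta/(N\mu)$. The triangle inequality completes the proof. ∎

## D Proof of Proposition 5

All constants in this appendix are absolute.

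**The large-particle limit.** Under synchronous coupling, (3) contracts by the factor $1-\gamma$. It therefore has a unique stationary law, which is exchangeable. Under this law, each coordinate of $\theta_n$ and $\theta_{n+1/2}$ is a $\sqrt{2/N}$-Lipschitz function of the past Gaussian variables. Its variance is at most $2/N$.

Any sequence $N\to\infty$ thus has a subsequence along which $\theta_{n+1/2}$ converges to a constant $\vartheta$ and the law of one particle converges. In both examples $\nabla_xg_1$ does not depend on $\theta$. So the limiting particle is the stationary frozen chain at $\vartheta$.

Put $b=\vartheta-\mathbb E\,\Pi_K(\vartheta,Y)_\theta$. Then $\theta_n\to\vartheta-b$, and stationarity gives
$$b+\gamma\nabla_\theta g_1(\vartheta-b)=0.\tag{24}$$
Hence $b=O(\gamma)$. By Theorem 4, $\vartheta\to\bar\theta_\star$ as $\gamma\to0$. By (20) applied at $\vartheta$, the mean distance from $(\vartheta,Y)$ to $K$ is $O(\gamma)$.

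**(i)** Let $e=\Pi_K(\vartheta,Y)_\theta-\vartheta\ge0$ and $X^+=\Pi_K(\vartheta,Y)_x$. Outside the event $|Y|>5/2$, whose probability is exponentially small in $1/\gamma$,
$$e=\tfrac12(|Y|-\vartheta)_+,\qquad|X^+|=|Y|-e .$$
By (24), $\mathbb Ee=\gamma(\vartheta-m)+O(\gamma^2)$, which lies between $c\gamma$ and $C\gamma$.

If $e>0$, the next value of $e$ exceeds $\sigma/4$ with probability at least $c$. Therefore $\mathbb P(e>0)\le C\sigma$. The Cauchy–Schwarz inequality then gives $\mathbb Ee^2\ge c\gamma^{3/2}$.

Write $\chi=\chi(\vartheta)$. Take a smooth even function $u$ with bounded derivatives such that
$$u'(x)=\chi e^{x^2/2}\int_0^xe^{-t^2/2}dt\qquad\text{on }[-3,3].$$
On this interval $u''-xu'=\chi$ and $u''\ge\chi$, and $u'(\vartheta)=1$. Taylor expansion of the Langevin step and stationarity give
$$\gamma\chi+O(\gamma^2)=\mathbb E[u(Y)-u(X^+)]\ge\mathbb Ee+\chi\,\mathbb Ee^2-O(\gamma^2).$$
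Consequently $F'(\vartheta)=\vartheta-m-\chi\le-c\sqrt\gamma$. Since $F$ is smooth near 1 and $F'(1)=0$, we get $|\vartheta-b-1|\ge c\sqrt\gamma$.

**(ii)** The fibre over $\theta$ is an interval of length at most $2(1-\alpha(\theta_1)_+)$. Centred intervals have the largest Gaussian mass, and the logarithm of that mass is concave in the half-length. Hence
$$F(\theta)-F(0)\ge\tfrac12\|\theta\|^2-\tfrac\alpha2\theta_1+\chi(1)\,\alpha(\theta_1)_+ .$$
As $\chi(1)>1/2$, this shows that $\bar\theta_\star=0$. Also $B(0,1/2)\subset K\subset B(0,2)$. The symmetry $(\theta_2,x)\mapsto(-\theta_2,-x)$ gives $\vartheta_2=0$.

If $\vartheta_1>\alpha$ we are done. Otherwise put $t=\alpha(\vartheta_1)_+\le\sqrt\gamma$. For $Y\ge0$, only the constraints $x+\theta_2+\alpha\theta_1\le1$ and $x\le1$ can be active. With multipliers $\lambda_1,\lambda_2\ge0$, the projection is
$$(\vartheta_1-\alpha\lambda_1,\ -\lambda_1,\ Y-\lambda_1-\lambda_2).$$
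If $\lambda_1>0$, its last coordinate equals $1-\alpha\vartheta_1+(1+\alpha^2)\lambda_1$, which must be at most 1. Together with the symmetric case, this gives $\lambda_1\le t\,\mathbf 1\{|Y|>1-t\}$.

On the event $|Y|>1-t$, the next half-step lies at distance at least $\sigma$ from $K$ with probability at least $c$. So this event has probability at most $C\sqrt\gamma$. Therefore
$$0\le b_1/\gamma\le C\alpha t/\sqrt\gamma=C(\vartheta_1)_+ .$$
By (24), $\alpha/2=\vartheta_1-b_1+b_1/\gamma\le(1+C)(\vartheta_1)_+$. Thus $\vartheta_1-b_1\ge c\gamma^{1/4}$. ∎
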